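\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lo}{\underline{x}}
\newcommand{\hi}{\bar{x}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Selling Ahead of a Strategic Rival:\\ How Much Monopoly Survives in Sequential Auctions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sellers offer one unit each, in sequence, to $N$ unit-demand buyers. Values are independent draws from a bounded regular distribution whose monopoly reserve price binds. The first seller commits to a mechanism, including what it discloses, and selects the continuation equilibrium. Her rival best responds. Suppose that the rival sees only what is disclosed and chooses the reserve price of a second-price auction. We find the optimal mechanism for all sufficiently large $N$ (for uniform values, all $N\geq4$). Without any contract between the sellers, the rival sells exactly when a merged monopolist would sell a second unit, and competition dissipates only a share $O(1/N)$ of the gain from merging. Suppose instead that the rival also sees who remains and can use any ex post incentive compatible auction. For every smooth density with a nondecreasing hazard rate, the largest share of the gain from merging that the first seller can obtain tends to exactly one half as $N$ grows.
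\end{abstract}

\section{Introduction}

When identical goods are auctioned one after another by different owners, an early sale affects a later one in two ways. It removes a buyer, and it can tell the later seller something about the buyers who are left. The later seller will adapt his auction to both. In this paper we ask how an early seller should design her mechanism when she anticipates that response, and whether the result resembles competition or monopoly.

Hendricks and Wiseman \cite{HW} solve the early seller's problem when the later auction is fixed. If it has no reserve price, then she sells to the second-highest bidder when $\psi(x_{(2)})+x_{(2)}-x_{(3)}\geq0$, where $x_{(k)}$ is the $k$-th highest value and $\psi$ is the virtual value. They leave open the case of a rival who responds to her mechanism, and they identify the obstacles. The values of the remaining buyers are correlated, the rival's best auction need not be a standard one, and his choice depends on what leaks from the first sale. We study that problem. We place no restriction on the first seller's allocation rule or on the message that she sends to the rival. The sellers cannot contract with each other.

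Our benchmark is the gain from merging: the revenue of a monopolist who owns both units, less the revenue from selling both with no reserve price. The monopolist obtains this gain by refusing to serve values below the reserve price $m=\psi^{-1}(0)$. An independent second seller wants to serve some of those values, because he faces weaker buyers than the monopolist does.

Our first result concerns a rival who sees only the message and then chooses the reserve price of a second-price auction. We derive the optimal mechanism under an explicit inequality. For each regular distribution it holds once there are enough buyers, and for the uniform distribution it holds from four buyers on. In every optimal outcome, the rival sells if and only if $x_{(2)}\geq m$, just as the monopolist would. He earns only what he could get by ignoring the message. The sellers jointly retain all but a share $O(1/N)$ of the gain from merging.

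The mechanism works as follows. When the two highest reports exceed $m$, a coin decides which of the two bidders gets the first unit. If the lower one gets it, the seller sometimes announces his report. The rival uses that number as his reserve price, and the seller reimburses the highest bidder for the higher price. When demand is weak, she sometimes announces a fictitious number. The rival cannot tell the two cases apart, so he keeps his reserve price high and fails to sell. In effect, the first seller pays her rival to restrict supply, and the payment passes through a buyer.

Our second result concerns a rival who also sees which buyers remain and who can use any ex post incentive compatible auction, including randomized and discriminatory ones. Hendricks and Wiseman suggest this class for the study of sequential competition. We assume a smooth density and a nondecreasing hazard rate, and we solve the game to first order as $N$ grows. The first seller's optimal revenue exceeds the competitive level by \emph{one half} of the gain from merging, whatever the distribution, and the rival gets none of that gain. Conditional on $x_{(2)}<m$, the probability that she withholds her unit tends to zero, and the probability that the rival withholds his tends to one half. Thus withholding, which is the source of her gain against a passive rival, is now done by the other seller.

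The closest work on a strategic rival is a second paper by Hendricks and Wiseman \cite{HW2}. There the rival fixes his reserve price before the first seller moves, so he does not respond to disclosure. Lucier and Saxena \cite{LS} study Stackelberg competition in mechanisms for a single buyer and show that, for regular values, the leader can obtain a quarter of the monopoly revenue. Babaioff et al.\ \cite{BGLS} consider substitutable goods and a single buyer with known values. In McAfee \cite{McAfee}, Peters and Severinov \cite{PS}, and Burguet and S\'akovics \cite{BS}, sellers move simultaneously, each buyer picks one of them, and competition pushes reserve prices down. We know of no earlier solution, exact or asymptotic, of either of our two games.

The paper also builds on work on disclosure. Calzolari and Pavan \cite{CP} ask when a principal should pass information about one agent to a later principal. In Dworczak \cite{Dworczak}, a mechanism informs an aftermarket about a buyer only through the cutoff that he had to beat. Our truthful announcements borrow that idea. Our fictitious ones are a form of Bayesian persuasion \cite{KG}. We take from Bergemann et al.\ \cite{BBM} the idea of segmenting a market so that a seller is indifferent among prices and earns only his uninformed profit. Alijani et al.\ \cite{ABMW} show that the result of Bergemann et al.\ does not carry over to optimal auctions. In these last two papers the designer knows the values. Our seller must elicit them, and she also decides who stays in the market.

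Section \ref{sec:model} sets out the model. Sections \ref{sec:reserve} and \ref{sec:design} treat the two games, and Section \ref{sec:end} concludes. The longer arguments are in the appendix.

\section{Model}\label{sec:model}

There are $N\geq3$ risk-neutral buyers with unit demand. Their private values are drawn independently from a distribution $F$ with a continuous, positive density $f$ on $[\lo,\hi]$, where $0\leq\lo<\hi<\infty$. Write $S=1-F$. We assume that $\psi(x)=x-S(x)/f(x)$ is strictly increasing and that $\psi(\lo)<0$. The monopoly reserve price $m$ solves $S(m)=mf(m)$. Let $X_{(k)}$ be the $k$-th highest value and let $\psi_k=\psi(X_{(k)})$. We write $v^+$ and $v^-$ for the positive and negative parts of $v$, and $E[Z;A]$ for $E[Z\one_A]$. Ties have probability zero and are broken arbitrarily.

Each of two sellers has one unit and values it at zero. We call them \emph{the seller} (she) and \emph{the rival} (he). There is no discounting. First the seller publicly commits to a mechanism. It maps confidential reports into an allocation of her unit, confidential transfers, and a message to the rival, possibly at random. Transfers cannot depend on later events. A buyer who declines to take part pays nothing and can still bid for the second unit. The winner of the first unit leaves, and the rival chooses an auction for the other buyers. We denote their two highest values by $z\geq c$. We consider two games.

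\begin{itemize}
\item In the \emph{reserve game}, the rival observes only the message and chooses a reserve price $r\geq\lo$ for a second-price auction. In particular, the seller can conceal whether she sold.
\item In the \emph{design game}, he observes the message and the set of remaining buyers. He chooses winning probabilities $a_j(b)$ as functions of the bids $b$, with $a_j$ nondecreasing in $b_j$ and $\sum_ja_j\leq1$. Bidder $j$ pays
\begin{equation}\label{eq:pay}
b_ja_j(b)-\int_{\lo}^{b_j}a_j(t,b_{-j})\,dt.
\end{equation}
Apart from lump-sum payments to bidders, which he has no reason to make, these are all the ex post incentive compatible and ex post individually rational auctions.
\end{itemize}

An \emph{outcome} is a mechanism together with a perfect Bayesian equilibrium of the ensuing game in which buyers bid their values in the second auction. Let $R_1$ and $R_2$ be the expected revenues of the seller and the rival. An outcome is \emph{optimal} if it maximizes $R_1$. Thus, as usual in mechanism design, the seller selects the equilibrium.

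A buyer is \emph{served} if he gets either unit. Define
\[
V=E\sum_{i\text{ served}}\psi(X_i),\qquad C=E[X_{(3)}],\qquad M=E[\psi_1^++\psi_2^+].
\]
Here $C$ is each seller's competitive revenue and $M\geq V$ is the revenue of a merged monopolist. Revenue equivalence for the two-unit Vickrey auction gives $2C=E[\psi_1+\psi_2]$, so the \emph{gain from merging} is
\[
\Gamma=M-2C=E[\psi_1^-+\psi_2^-].
\]
The ratio of the densities of $X_{(1)}$ and $X_{(2)}$ is $F/((N-1)S)$, which is increasing. Hence
\begin{equation}\label{eq:share}
E[\psi_1^-]\leq\frac{F(m)}{F(m)+(N-1)S(m)}\,\Gamma.
\end{equation}

We use the envelope argument of Myerson \cite{Myerson} in the following form.

\begin{lemma}\label{lem:env}
(i) In every outcome of either game, $R_1+R_2\leq V$ and $R_2\geq C$.

(ii) Fix a strategy for the rival and direct allocation and message rules under which the report $\lo$ wins with probability zero. Let $Q(q,x)$ be the probability that a buyer with value $x$ and report $q$ is served when the others are truthful. Suppose that
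\begin{equation}\label{eq:ic}
(q-x)\,[Q(q,x)-Q(x,x)]\geq0\quad\text{for all }q,x.
\end{equation}
Then there are transfers under which it is optimal to participate and report truthfully, and $R_1+R_2=V$.
\end{lemma}

\noindent\emph{Proof.} (i) Any plan for the two periods gives a buyer a payoff that is affine in his value, with slope equal to his probability of being served. His equilibrium payoff $U_i$ is therefore convex with that derivative. Integration by parts gives $R_1+R_2=V-\sum_iU_i(\lo)\leq V$. The rival gets at least $X_{(3)}$ from a second-price auction with reserve price $\lo$.

(ii) Let $\Pi(q|x)$ be the buyer's payoff before first-period transfers. Its derivative in $x$ is $Q(q,x)$. Charge the report $q$ the expected transfer $\Pi(q|q)-\int_{\lo}^qQ(v,v)\,dv$. Then type $x$ loses $\int_q^x[Q(v,v)-Q(q,v)]\,dv\geq0$ by reporting $q$. The report $\lo$ is charged nothing, so we can treat a refusal to participate as that report. Type $\lo$ gets zero, so $R_1+R_2=V$. \hfill$\square$

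\section{The Optimal Mechanism when the Rival Chooses a Reserve Price}\label{sec:reserve}

We first bound the seller's revenue, using only the rival's option to ignore her message. We then construct a mechanism that attains the bound.

\subsection{An upper bound}

With reserve price $r$, the rival's revenue is $\rho_r(z,c)=\max\{r,c\}\one\{z\geq r\}$, which is nondecreasing in $z$ and $c$. For a distribution $H$ on $[\lo,m]$, let $\rho_H=\int\rho_r\,dH(r)$. The rival can draw his reserve price from $H$, so Lemma \ref{lem:env} gives
\begin{equation}\label{eq:bound}
R_1\leq E\Big[\sum_{i\text{ served}}\psi(X_i)-\rho_H(z,c)\Big].
\end{equation}
The term in brackets is at most $A_0$ if the first unit is withheld and at most $A_1$ if it is sold, where
\[
A_0=\psi_1^+-\rho_H(x_{(1)},x_{(2)}),\qquad A_1=\psi_1+\psi_2^+-\rho_H(x_{(2)},x_{(3)}).
\]
Therefore $R_1\leq W(H)\equiv E\max\{A_0,A_1\}$. The function $r\mapsto\rho_r(z,c)$ is bounded and is continuous except at $r=z$. Since values have no atoms, $W$ is weakly continuous. From now on, $H$ is a fixed minimizer of $W$.

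Let $d_H=\rho_H(x_{(1)},x_{(2)})-\rho_H(x_{(2)},x_{(3)})\geq0$ be the harm that a sale to the highest bidder does to a rival who uses $H$. If $x_{(1)}\geq m$, then $A_1-A_0=\psi_2^++d_H$, and $d_H>0$ unless $H$ is the point mass at $x_{(2)}$. If $x_{(1)}<m$, then $A_1-A_0=\psi_1+d_H$, which is strictly increasing in $x_{(1)}$. So almost surely $A_1\neq A_0$, and $A_1$ is the larger exactly when
\begin{equation}\label{eq:rule}
\psi(x_{(1)})+d_H\geq0.
\end{equation}
When $x_{(3)}$ lies above the support of $H$, this rule reads $\psi(x_{(1)})+x_{(2)}-x_{(3)}\geq0$.

Suppose that the highest bidder gets the first unit exactly when Expression \ref{eq:rule} holds, and that otherwise it is withheld. Let $\pi(r)=E[\rho_r(z,c)]$ and $\pi^*=\int\pi\,dH$. For $r\leq m$, the derivative of $W$ at $H$ toward the point mass at $r$ is $\pi^*-\pi(r)$. It is nonnegative because $H$ is a minimizer. Thus
\[
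\pi^*=\max_{r\leq m}\pi(r),\qquad W(H)=V^*-\pi^*,\qquad\text{where }V^*=E\big[\psi_1\one\{\psi_1+d_H\geq0\}+\psi_2^+\big].
\]

\subsection{Attaining the bound}

To earn $W(H)$, the seller must stop the rival from selling below $m$ while leaving him exactly $\pi^*$. A constant reserve price of $m$ gives him only $\pi(m)$. Write $\Delta=\pi^*-\pi(m)$ for the shortfall.

She can make up the shortfall by selling to the second-highest bidder and announcing his report. The announcement raises the rival's price from $\max\{m,x_{(3)}\}$ to $x_{(2)}$ and loses no sale. The buyers' incentives limit how often she can do so. Let $k(y)=(N-2)F(y)^{N-3}S(y)$, and call a profile \emph{eligible} if $x_{(2)}\geq m$ and $F(x_{(3)})^{N-2}\leq k(x_{(2)})$. Announcing with probability one half at every eligible profile would give the rival an extra
\begin{align}
K&=\tfrac12E\big[X_{(2)}-\max\{m,X_{(3)}\};\text{ eligible}\big]\notag\\
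&=\binom N2\int_m^{\hi}S(y)f(y)\int_m^y\min\{F(t)^{N-2},k(y)\}\,dt\,dy.\label{eq:K}
\end{align}

Assume that $\Delta\leq K$. When $x_{(2)}\geq m$, let a fair coin assign the first unit to one of the two highest bidders. If the second-highest bidder gets it and the profile is eligible, send the message $s=x_{(2)}$ with probability $\Delta/K$. In all other cases with $x_{(2)}\geq m$, send $s=m$. A rival who sets $r=s$ then earns $\pi(m)+\Delta=\pi^*$. The coin does not affect his revenue from any reserve price $r\leq m$. Hence
\begin{equation}\label{eq:total}
E[\rho_r(z,c)]\leq E[\rho_s(z,c);X_{(2)}\geq m]\quad\text{for all }r\leq m.
\end{equation}
Expression \ref{eq:total} says that undercutting does not pay on average. The next lemma turns that into a statement about each message.

\begin{lemma}\label{lem:decoy}
There is a rule for drawing a message $s\in[m,\hi]$ as a function of $(z,c)$ when $x_{(2)}<m$ such that $r=s$ is a best response for the rival.
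\end{lemma}

The proof is in Section \ref{app:decoy}. It remains to check Expression \ref{eq:ic}. Let $Y_1\geq Y_2$ be the two highest values among a buyer's competitors.

A buyer with $x<m$ never buys the second unit, so $Q(q,x)$ is his probability of getting the first. For $q<m$ that probability is nondecreasing in $q$, by Expression \ref{eq:rule}, and it is at most $\Pr(Y_1<m)$. For $q\geq m$ it is at least $\Pr(Y_1<m)$. So Expression \ref{eq:ic} holds.

A truthful buyer with $x\geq m$ is served exactly when $Y_2<x$. If $Y_2>x$, underreporting cannot get him either unit. Now let $q>x$. When $x<Y_2<q$, the report $q$ wins the first unit with probability one half. When $Y_2<x$, he goes unserved only if $x<Y_1<q$ and $Y_1$ is announced. The density of $Y_2$ is $(N-1)f(y)k(y)$. The joint law of $(Y_1,Y_2)$ at $(y,v)$ is $(N-1)f(y)\,dy\,dF(v)^{N-2}$, and an announcement requires $F(v)^{N-2}\leq k(y)$. Therefore
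\[
Q(q,x)-Q(x,x)\geq\frac12\Big(1-\frac\Delta K\Big)\int_x^q(N-1)f(y)k(y)\,dy\geq0.
\]
Lemma \ref{lem:env} now gives $R_1=V^*-\pi^*=W(H)$.

\begin{theorem}\label{thm:reserve}
Consider the reserve game, and suppose that $\Delta\leq K$. For every $F$ this inequality holds for all sufficiently large $N$, and for $F=U[0,1]$ it holds for all $N\geq4$. Then the following mechanism is optimal, with the rival setting his reserve price equal to the message.
\begin{enumerate}
\item \textbf{Allocation rule:} If $x_{(2)}\geq m$, each of the two highest bidders gets the first unit with probability one half. Otherwise the highest bidder gets it if $\psi(x_{(1)})+d_H\geq0$, and it is withheld if not.
\item \textbf{Disclosure:} If the second-highest bidder gets the unit at an eligible profile, the message is $x_{(2)}$ with probability $\Delta/K$. In the other cases with $x_{(2)}\geq m$ it is $m$. If $x_{(2)}<m$, it is drawn as in Lemma \ref{lem:decoy}.
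\item \textbf{Transfers:} The winner pays the lowest value at which he would have been served, given the other reports. When $x_{(2)}$ is announced, the highest bidder receives $x_{(2)}-\max\{m,x_{(3)}\}$. There are no other transfers.
\item \textbf{Revenue:} $R_1=\min W$, $R_2=\pi^*$, and
\[
M-(R_1+R_2)\leq\frac{F(m)}{F(m)+(N-1)S(m)}\,\Gamma.
\]
\end{enumerate}
Every optimal outcome has these revenues and, almost surely, serves the same buyers and sells the same units. In particular, the rival sells if and only if $x_{(2)}\geq m$.
\end{theorem}

The claims about $N$ are proved in Section \ref{app:N}. Under the stated transfers, each served buyer's net payment over the two periods is his threshold value, so the expected transfers are those of Lemma \ref{lem:env}. The inequality in part 4 follows from $V^*\geq M-E[\psi_1^-]$ and Expression \ref{eq:share}. Finally, any optimal outcome must satisfy Expression \ref{eq:bound} with equality, and its bracketed term must equal $\max\{A_0,A_1\}$ almost surely. Because $A_0\neq A_1$, this determines which units are sold and who is served, and then it determines $R_2$.

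The coin has a different purpose from the allocation to the second-highest bidder in \cite{HW}, which discourages underreporting. Here the rebate tempts a buyer to overreport, collect it, and skip the second auction. The coin exposes such a buyer to the risk of getting the first unit at a price above his value.

\subsection{Example: Uniform valuations}

Let $F=U[0,1]$ and $N=4$. Then $C=0.4$ and $M=0.9$. Against a passive rival with no reserve price, the mechanism of \cite{HW} earns $E[(3X_{(2)}-1-X_{(3)})^+]\approx0.461$. The calculations in Section \ref{app:N} show that against a strategic rival the seller earns between $0.478$ and $0.486$, and the rival earns between $0.414$ and $0.422$. For every $N\geq4$, the sellers retain at least a share $1-1/N$ of the gain from merging.

Some condition on $N$ is necessary. With three uniform buyers, no outcome serves the buyers and sells the units as in Theorem \ref{thm:reserve}. We prove this in Section \ref{app:N} as well.

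\section{When the Rival Chooses Any Ex Post Incentive Compatible Auction}\label{sec:design}

We turn to the design game. In this section we assume that $f$ is continuously differentiable and that the hazard rate $f/S$ is nondecreasing. Then $\psi'\geq1$. Also $f'\geq-f^2/S$, so $xf(x)$ is nondecreasing on $[\lo,m]$.

To see where a share of one half comes from, suppose that the highest bidder always gets the first unit. Given $c$, the rival's best customer is the lower of two draws above $c$. A price $p\geq c$ earns $pS(p)^2/S(c)^2$, and so
\begin{equation}\label{eq:half}
E[\rho_r(X_{(2)},X_{(3)})]=E\big[\tfrac12(X_{(2)}+\psi_2);X_{(2)}\geq r\big].
\end{equation}
The rival's marginal revenue at $m$ is $m/2$: what he gains from sales just below $m$ is twice what he loses on higher values. If the seller points out half of those marginal buyers to him, he is willing to give up the other half.

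In the reserve game she can also buy off the first half, by letting him charge more than $m$ when demand is strong. In the design game that fails. The rival can keep the high price and, if nobody pays it, hold a lottery among the bidders just below $m$. With many bidders, each has little chance in the lottery, so it adds little to the rent of a strong buyer.

The following mechanism points out about half of the marginal buyers. Fix $\ell\in(\lo,m)$ and define
\[
e(x)=\frac{m^2f(m)}{2x^2f(x)}\quad\text{for }x\in[\ell,m],
\]
with $e=e(\ell)$ below $\ell$ and $e=1/2$ above $m$. This function is nonincreasing. Take $\ell$ close enough to $m$ that
\begin{equation}\label{eq:ell}
e(\ell)\leq\tfrac34\qquad\text{and}\qquad2[F(m)-F(y)]<yf(y)\ \text{ for }y\in[\ell,m].
\end{equation}
The \emph{partial disclosure mechanism} always sells the first unit. Its rules do not depend on $N$.
\begin{itemize}
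\item If $x_{(2)}\geq m$, a fair coin picks one of the two highest bidders. The message is ``high.''
\item If $x_{(1)}\geq m>x_{(2)}$, the highest bidder wins. The message is ``high'' with probability $e(x_{(2)})$ and ``low'' otherwise.
\item If $x_{(1)}<m$, the highest bidder wins and his report is announced.
\end{itemize}
Transfers are given by the formula in the proof of Lemma \ref{lem:env}, applied separately to each profile of other reports.

\begin{theorem}\label{thm:design}
Consider the design game. Fix $F$ with a continuously differentiable density and a nondecreasing hazard rate, and let $N\to\infty$.
\begin{enumerate}
\item \textbf{Revenue:} The supremum of $(R_1-C)/\Gamma$ over all outcomes tends to $1/2$.
\item \textbf{Mechanism:} For every $N\geq3$, the partial disclosure mechanism has an equilibrium in which the rival runs second-price auctions, with reserve price $m$ after ``high,'' and truthful reporting is optimal whatever the other buyers' values. These outcomes attain the limit $1/2$.
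\item \textbf{Allocation:} Along every sequence of outcomes that attains the limit, $(R_2-C)/\Gamma\to0$. Conditional on $X_{(2)}<m$, the probability that the first unit is withheld tends to $0$, and the probability that the second is withheld tends to $1/2$.
\end{enumerate}
\end{theorem}

The proof is in Sections \ref{app:lower} and \ref{app:upper}. The upper bound must cover every mechanism, including those after which we cannot compute the rival's best response. We handle this by building a deviation out of that unknown response. We average a truncation of it with a rule that sometimes hands out two units, in such a way that the average is feasible.

\section{Concluding Remarks}\label{sec:end}

An early seller can use the information that she collects to restrict her rival's supply. Under our assumptions and with many buyers, the sellers keep nearly all of the gain from merging if the rival can only choose a reserve price after hearing her message. If he sees who remains and can use any ex post incentive compatible auction, they keep half.

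The results have three limits. Theorem \ref{thm:reserve} does not cover markets with $\Delta>K$. Theorem \ref{thm:design} is a first-order statement: $\Gamma$ itself vanishes exponentially as $N$ grows, and the theorem describes the states of weak demand in which monopoly and competition differ. Finally, we do not let the rival use Bayesian mechanisms that exploit correlation among the remaining buyers, as in Cr\'emer and McLean \cite{CM}. We do not know whether a positive share of the gain survives against such a rival.

\section{Appendix: Proving Theorems \ref{thm:reserve} and \ref{thm:design}}

\subsection{The rival's best response in the reserve game}\label{app:decoy}

We prove Lemma \ref{lem:decoy}. Under the allocation rule of Theorem \ref{thm:reserve}, $z<m$ exactly when $x_{(2)}<m$.

\emph{Reserve prices below $m$.} For $r\leq m$ and Borel sets $B\subseteq[m,\hi]$, let
\[
D_r(B)=E[\max\{s,c\}-\max\{r,c\};\ z\geq m,\ s\in B].
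\]
This is a nonnegative measure, and it is nonincreasing in $r$. We need to assign messages on $\{z<m\}$ so that
\begin{equation}\label{eq:split}
E[\rho_r(z,c);\ z<m,\ s\in B]\leq D_r(B)\quad\text{for all }B\text{ and all }r\leq m.
\end{equation}
Expression \ref{eq:total} is this inequality for $B=[m,\hi]$.

Take a grid $\lo=r_0<\dots<r_n=m$ and work downward. Suppose that messages have been assigned on $\{r_{j+1}\leq z<m\}$ so that Expression \ref{eq:split} holds at $r_{j+1}$. This is vacuous for $j=n-1$. On that set $\rho_{r_j}\leq\rho_{r_{j+1}}$. Since also $D_{r_j}\geq D_{r_{j+1}}$,
\[
\nu(B)=D_{r_j}(B)-E[\rho_{r_j};\ r_{j+1}\leq z<m,\ s\in B]
\]
is a nonnegative measure. By Expression \ref{eq:total}, its mass is at least $E[\rho_{r_j};r_j\leq z<r_{j+1}]$. On $\{r_j\leq z<r_{j+1}\}$, draw $s$ independently from the normalization of $\nu$, or set $s=m$ if $\nu=0$. Then Expression \ref{eq:split} holds at $r_j$. The inequalities at higher grid points are unaffected, since those reserve prices earn nothing on this set.

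Do this for successive dyadic grids. The resulting measures on $(s,z,c)$ lie on a compact set and share their $(z,c)$ marginal. Take a weak limit along a subsequence. Because $z$ has no atoms, the inequality at each dyadic $r$ passes to the limit when tested against nonnegative continuous functions of $s$. It therefore holds for all $B$, and by continuity for all $r$. The conditional law of $s$ given $(z,c)$ in the limit is the required rule.

Conditional revenue is left-continuous in $r$. So outside a single null set of messages, no $r\leq m$ beats $r=s$. After messages in that null set, let the rival believe that $z=s$.

\emph{Reserve prices above $m$.} These earn nothing when $z<m$, so consider $z\geq m$ and condition on $c$ as well as $s$. If $s>m$, then $c<s$ and $z$ has the distribution $F$ conditioned on exceeding $s$. Since $pS(p)$ is decreasing above $m$, the reserve price $s$ is best.

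Now let $s=m$ and $b=\max\{m,c\}$. Let $\alpha(t)$ be the probability of an announcement when $x_{(2)}=t$, $x_{(3)}=c$, and the second-highest bidder wins. For $p\geq b$, the probability that $z\geq p$ is proportional to
\[
T(p)=\tfrac12S(p)^2+\int_b^{\hi}(1-\alpha(t))S(\max\{p,t\})f(t)\,dt.
\]
The two terms correspond to the two sides of the coin. Put $I(p)=\int_b^p(1-\alpha)f$. Then $T'=-f(S+I)$ and $T\leq S(S+I)$, so $(pT)'\leq(S-pf)(S+I)\leq0$. Raising the reserve price above $m$ does not pay. \hfill$\square$

\subsection{The number of buyers}\label{app:N}

Consider the rule that sells to the highest bidder exactly when $x_{(1)}\geq\tau$, where $\tau\leq m$. Let $\pi_\tau(r)$ be the rival's revenue from the constant reserve price $r$ under that rule. Use the rule to select between $A_0$ and $A_1$. This gives
\[
W(H)\geq M-E[\psi_1^-;X_{(1)}\geq\tau]-\max_{r\leq m}\pi_\tau(r).
\]
Since $W(H)\leq M-\pi^*$,
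\begin{equation}\label{eq:tau}
\pi^*\leq\max_{r\leq m}\pi_\tau(r)+E[\psi_1^-;X_{(1)}\geq\tau].
\end{equation}
Take $\tau=\lo$ and use Expression \ref{eq:half}, which equals $\pi(m)$ at $r=m$. With $u=F/F(m)$ and $n_0=\binom N2F(m)^{N-2}$, we obtain
\begin{align*}
\frac\Delta{n_0}&\leq\int_{\lo}^m\Big[(x+\psi(x))^+S(x)+\frac{2\psi(x)^-F(x)}{N-1}\Big]u(x)^{N-2}f(x)\,dx,\\
\frac K{n_0}&=\int_m^{\hi}S(y)f(y)\int_m^y\min\Big\{u(t)^{N-2},\,(N-2)u(y)^{N-2}\frac{S(y)}{F(y)}\Big\}\,dt\,dy.
\end{align*}
The first right-hand side decreases to zero in $N$. The second is positive and nondecreasing. So the first eventually falls below the second, and it then stays below.

For the rest of this subsection, let $F=U[0,1]$.

\emph{Five or more buyers.} For $N=5$, the bound on $\Delta$ is
\[
10\int_{1/3}^{1/2}(3x-1)(1-x)x^3\,dx+\tfrac1{192}<0.026.
\]
We have $k(y)\geq y^3$ for $y\leq3/4$ and $k(y)\geq1/8$ on $[3/4,9/10]$. Hence
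\[
K\geq\tfrac{10}4\int_{1/2}^{3/4}(1-y)(y^4-\tfrac1{16})\,dy+\tfrac{10}8\int_{3/4}^{9/10}(1-y)(y-\tfrac12)\,dy>0.031.
\]
By the monotonicity just shown, $\Delta\leq K$ for all $N\geq5$.

\emph{Four buyers.} Here $\pi(m)=0.3875$. The maximum of Expression \ref{eq:half} is $56/135>0.4148$, which is a lower bound on $\pi^*$. Take $\tau=2/5$. For $r\geq\tau$, $\pi_\tau(r)$ equals Expression \ref{eq:half}. For $r\leq\tau$, integration gives
\[
\pi_\tau(r)=0.402048+1.68r^3-3.2r^4-1.6r^5<0.4183.
\]
Also $E[\psi_1^-;X_{(1)}\geq\tau]=0.003284$. By Expression \ref{eq:tau}, $\pi^*<0.4216$ and $\Delta<0.035$. To bound $K$, note that $k(y)=2y(1-y)\geq y^2$ for $y\leq2/3$. For larger $y$, use $t^2\geq t-\frac14$ and $k(y)-\frac14\leq\frac78-y$ in Expression \ref{eq:K}. Then
\begin{align*}
K\geq{}&2\int_{1/2}^{2/3}(1-y)(y^3-\tfrac18)\,dy+12\int_{2/3}^1y(1-y)^2(y-\tfrac12)\,dy\\
&-3\int_{2/3}^{7/8}(1-y)(\tfrac78-y)^2\,dy>0.035.
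\end{align*}

\emph{Three buyers.} Suppose that an outcome served the buyers and sold the units as in Theorem \ref{thm:reserve}. A buyer with value $q\geq m$ would be served with probability $G(q)=\Pr(Y_2<q)$. His total expected payment would be $qG(q)-\int_m^qG-U_i(m)$. Let $Q_1(q)$ be his probability of getting the first unit. Type $m$ can imitate him and skip the second auction, so his expected payment to the seller is at least $mQ_1(q)-U_i(m)$. He therefore pays the rival at most $qG(q)-\int_m^qG-mQ_1(q)$. Types below $m$ pay the rival nothing. Integrating and summing over buyers gives
\[
R_2\leq M-m\Pr(X_{(1)}\geq m)=\tfrac{23}{32}-\tfrac7{16}=\tfrac9{32}.
\]
But by Expression \ref{eq:half}, the reserve price $1/3$ guarantees the rival $8/27>9/32$. This is a contradiction.

\subsection{The partial disclosure mechanism}\label{app:lower}

\emph{The rival's best response.} Given his information, the remaining values have a density proportional to $w(x)\prod_jf(x_j)$ for some weight $w$. In each case below, the support is a cube with lowest corner $(\lo,\dots,\lo)$. By Expression \ref{eq:pay} and Fubini's theorem, an auction earns $E\sum_ja_j\phi_j$, where
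\[
\phi_j(x)=x_j-\frac{\int_{x_j}^{\hi}w(t,x_{-j})f(t)\,dt}{w(x)f(x_j)}.
\]
These are the conditional virtual values used by Segal \cite{Segal} and by Chung and Ely \cite{CE}. We show that after each message a second-price auction maximizes $\sum_ja_j\phi_j$ pointwise.

Write $h=S/f$, which is nonincreasing, and $y=\max\{z,\ell\}$. For $\kappa\leq1$, let $\psi^\kappa(x)=x-(\kappa-F(x))/f(x)$. This function is increasing where $F\leq\kappa$, because $(\kappa-F)/f$ is the product of the nonnegative, nonincreasing functions $h$ and $(\kappa-F)/S$.

\begin{enumerate}
\item \emph{The message is ``high.''} Then $w=S(m)e(z)$ if $z<m$, and $w=S(\max\{m,c\})/2$ if $z\geq m$.

Suppose that $z\geq m$. The highest bidder has $\phi_j=\psi(z)\geq0$. For a bidder with value $x<z$, the weight is at most $S(x)/2$, and it stays at least $S(z)/2$ when his value is raised. Moreover, $S(z)/S(x)=\exp(-\int_x^z1/h)\geq1-(z-x)/h(z)$. Thus his virtual value is at most
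\[
x-h(x)\frac{S(z)}{S(x)}\leq x-h(z)\frac{S(z)}{S(x)}\leq\psi(z).
\]

Suppose that $z<m$. As any bidder's value $t$ rises, the weight is $S(m)e(\max\{t,y\})$. The definition of $e$ and the identity $S(m)=mf(m)$ give $\int_y^{\hi}ef=yf(y)e(y)$. So a bidder with value $x\leq z$ has virtual value
\[
x-\frac{F(y)-F(x)+yf(y)}{f(x)}\leq0,
\]
because $xf(x)\leq yf(y)$. Equality holds for the highest bidder when $z\geq\ell$. Hence the reserve price $m$ is optimal, and it earns the same as the reserve price $\ell$.

\item \emph{The message is ``low.''} Then $w=S(m)(1-e(z))\one\{z<m\}$. All bidders have $\phi_j=\psi^\kappa(x_j)$, where
\[
\kappa=F(y)+\int_y^m\frac{1-e(t)}{1-e(y)}f(t)\,dt.
\]
By Expression \ref{eq:ell}, $\kappa-F(y)<yf(y)\leq S(y)$. So $\kappa\leq1$, and the highest bidder has the highest virtual value. It is positive if $z\geq\ell$. For $z\leq\ell$, $\kappa$ is constant, so it is increasing in $z$. Some reserve price $r_L\leq\ell$ is therefore optimal.

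\item \emph{A report $v<m$ is announced.} The remaining values are independent draws from $F$ conditioned on lying below $v$, so $\phi_j=\psi^{F(v)}(x_j)$. Some reserve price $r(v)\leq v$ is optimal, and $r(v)\leq\ell$ by Expression \ref{eq:ell}.
\end{enumerate}

\emph{Incentive compatibility.} Fix the other buyers' values, with $y_1\geq y_2$ the two highest. We show that the probability $Q(q,x)$, now conditional on those values, is nondecreasing in $q$.
\begin{itemize}
\item If $y_1<m$, it is $\one\{x\geq\max\{r(y_1),y_2\}\}$ for $q<y_1$, and it is $1$ for $q>y_1$.
\item If $y_2\geq m$, it is $\frac12\one\{x\geq y_2\}+\frac12\one\{x\geq y_1\}$ for $q<y_2$, and it is $\frac12\one\{x\geq y_2\}+\frac12$ for $q>y_2$.
\item If $y_1\geq m>y_2$ and $x\geq m$, it is $1$ for all $q$.
\item If $y_1\geq m>y_2$ and $x<m$, it is $[1-e(\max\{q,y_2\})]\one\{x\geq\max\{r_L,y_2\}\}$ for $q<m$. This is nondecreasing and at most $1/2$. For $q\geq m$ it is $1/2$.
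\end{itemize}
The proof of Lemma \ref{lem:env}(ii) thus applies profile by profile, and $R_1+R_2=V$.

\emph{Order statistics for large $N$.} Let $P=\Pr(X_{(2)}<m)$, $\lambda=f(m)/F(m)$, and $y_t=m-t/(\lambda N)$. The binomial formula gives $P\sim NS(m)F(m)^{N-1}$ and, for fixed $t$,
\begin{equation}\label{eq:order}
\Pr(X_{(2)}<y_t)\sim\exp(-t)P,\qquad\Pr(X_{(3)}<y_t)\sim\frac{NS(m)}{2F(m)}\exp(-t)P.
\end{equation}
For fixed $y<m$, it gives $\Pr(X_{(3)}<y)=o(P/N)$. For fixed $\eta>0$, it gives
\begin{equation}\label{eq:eta}
\Pr(X_{(2)}<m,\ X_{(1)}\leq m+\eta)/P\to[F(m+\eta)-F(m)]/S(m).
\end{equation}
For any event $A$,
\begin{equation}\label{eq:layer}
E[\psi_2^-;A]=\frac1{\lambda N}\int_0^{\lambda N(m-\lo)}\psi'(y_t)\Pr(A,\ X_{(2)}<y_t)\,dt.
\end{equation}
Since $\Pr(X_{(2)}<y)\leq NF(y)^{N-1}$ and $f$ is bounded away from zero, the integrand divided by $P$ is bounded by a decaying exponential in $t$, uniformly in $N$. Dominated convergence and Expression \ref{eq:share} give
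\[
\Gamma\sim E[\psi_2^-]\sim\psi'(m)P/(\lambda N).
\]

\emph{Revenue.} In this mechanism $c=X_{(3)}$ always. After each message, the rival earns what he would with some reserve price no greater than $\ell$. Hence
\[
R_2\leq C+\ell\Pr(X_{(3)}<\ell)=C+o(\Gamma).
\]
The highest bidder is always served. The second-highest goes unserved only if $X_{(2)}<m$, and he does so with probability at least one half when $X_{(1)}\geq m>X_{(2)}$. So
\[
V-2C\geq\tfrac12E\big[\psi_2^-\,S(m)/S(X_{(2)})\big]=(\tfrac12-o(1))\Gamma.
\]
Therefore $R_1-C\geq(\frac12-o(1))\Gamma$.

\subsection{No mechanism does better}\label{app:upper}

Take any sequence of outcomes with $R_1\geq C$. Lemma \ref{lem:env} gives
\begin{equation}\label{eq:small}
R_2-C\leq\Gamma,\qquad M-V\leq\Gamma,\qquad\text{where }\Gamma=O(P/N).
\end{equation}

\emph{Step 1: The highest bidder is served.} If $X_{(2)}<m$, $X_{(1)}>m+\eta$, and the highest bidder is unserved, then virtual surplus falls short of $\psi_1^++\psi_2^+$ by at least $\eta$. This event therefore has probability at most $\Gamma/\eta$. Use Expression \ref{eq:eta} and let $\eta\to0$. The probability that $X_{(2)}<m$ and the highest bidder is unserved is $o(P)$.

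\emph{Step 2: The first unit is sold.} Let $A$ be the event that it is withheld. On $A$ at most one buyer is served, so
\[
E[(X_{(2)}-m)^+;A]\leq E[\psi_2^+;A]\leq\Gamma.
\]
In particular, $\Pr(A)\leq\Pr(X_{(2)}<m+1/N)+N\Gamma=O(P)$.

Fix small $\delta,\eta>0$ and consider the following deviation by the rival, who observes whether $A$ occurred. Off $A$, he runs a second-price auction with reserve price $\lo$. On $A$, the highest bidder wins if his bid exceeds $m+\eta$. Otherwise the winner is drawn uniformly from the bids in $[m-\delta,m+\eta]$, if there are any.

By Expression \ref{eq:pay}, the auction on $A$ earns at least $m-\delta$ whenever $X_{(1)}\geq m-\delta$. On the event $J=\{X_{(1)}>m+\eta,\ m-\delta\leq X_{(2)}<m\}$, the winner would have had at most half a chance in the lottery, so he pays at least $m-\delta+\eta/2$. Since $X_{(3)}\leq m+(X_{(2)}-m)^+$,
\[
\Gamma\geq R_2-C\geq\tfrac\eta2\Pr(A\cap J)-\delta\Pr(A)-\Gamma-m\Pr(X_{(1)}<m-\delta).
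\]
Hence $\limsup\Pr(A\cap J)/P=O(\delta/\eta)$. By Expression \ref{eq:eta},
\[
\limsup\Pr(A,\ X_{(2)}<m)/P=O(\delta/\eta)+O(\eta).
\]
Letting $\delta\to0$ and then $\eta\to0$ gives $\Pr(A,\ X_{(2)}<m)=o(P)$.

\emph{Step 3: The rival withholds at most half of the time.} Fix $t\geq0$ and a small $\delta>0$. Let $y=y_t$ and $r=m-\delta$, and take $N$ large enough that $r<y$. Let $a$ be the rival's equilibrium auction, which depends on his information. Define two allocation rules.
\begin{itemize}
\item The rule $a'$ agrees with $a$ if some bid is at least $y$. Otherwise it allocates nothing.
\item The rule $a''$ gives one unit to the highest bidder. If all bids are below $y$, it also gives $1/n_j$ to each other bidder $j$ with $b_j\geq r$. Here $n_j$ is the number of $j$'s competitors who bid at least $r$.
\end{itemize}
Both rules are nondecreasing in a bidder's own bid. If some bid is at least $y$, each allocates at most one unit. If none is, $a'$ allocates nothing and $a''$ allocates at most two. So $(a'+a'')/2$ is an auction available to the rival. Expression \ref{eq:pay} is linear in the rule, so the expected payments under $a'$ and $a''$ sum to at most $2R_2$.

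When $z\geq y$, payments under $a'$ are at least those under $a$. When $z<y$, payments under $a$ total at most $m\sum_ja_j$. So expected payments under $a'$ are at least
\[
R_2-m\Pr(z<y,\text{ second unit sold}).
\]
Let $n$ be the number of bids other than the highest that are at least $r$. Payments under $a''$ total
\[
c-\frac{c-r}n\one\{r\leq c<y\}+r\one\{r\leq c,\ z<y\}.
\]
The first two terms come from the highest bidder. The last comes from the $n$ others, each of whom pays $r/n$. Now use $c\geq X_{(3)}$, $\Pr(z<y)\leq P$, $\Pr(c<r)=o(P)$, and Expression \ref{eq:small}. We obtain
\begin{equation}\label{eq:key}
m\Pr(z<y,\text{ second unit withheld})\leq\delta E[1/n;\ r\leq c<y]+\delta P+o(P).
\end{equation}

The event $c<y$ implies that at most two of the $N$ values are at least $y$. Condition on which ones they are. Each of the other values lies in $[r,y)$ independently, with a probability that tends to $p=1-F(r)/F(m)>0$. The number that do so is at most $n+2$. The Chernoff bound and Expression \ref{eq:order} give
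\[
E[1/n;\ r\leq c<y]\leq\frac{1+o(1)}{Np}\Pr(X_{(3)}<y)=\frac{(1+o(1))\,S(m)\exp(-t)P}{2[F(m)-F(m-\delta)]}.
\]
Substitute this into Expression \ref{eq:key}. Let $N\to\infty$ and then $\delta\to0$, and recall that $S(m)=mf(m)$. The result is
\[
\limsup\Pr(z<y_t,\text{ second unit withheld})/P\leq\tfrac12\exp(-t).
\]

\emph{Step 4: Conclusion.} Let
\[
u_N(t)=\Pr(X_{(2)}<y_t,\text{ fewer than two units sold})/P.
\]
Outside the events of Steps 1 and 2, this event requires that the highest bidder get the first unit and that the second be withheld. In that case $z=X_{(2)}$. So $\limsup u_N(t)\leq\frac12\exp(-t)$ by Step 3.

Virtual surplus is at most $\psi_1+\psi_2$ when two units are sold and at most $\psi_1^+$ otherwise. By Expressions \ref{eq:share} and \ref{eq:layer} and dominated convergence,
\[
(R_1-C)+(R_2-C)\leq V-2C\leq E[\psi_1^-]+E[\psi_2^-;\text{ fewer than two sold}]\leq(\tfrac12+o(1))\Gamma.
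\]
Together with $R_2\geq C$ and Section \ref{app:lower}, this proves parts 1 and 2 of Theorem \ref{thm:design}.

If a sequence attains the limit, the same chain forces $R_2-C=o(\Gamma)$ and $\int_0^\infty u_N(t)\,dt\to1/2$. Suppose that $u_N(0)\leq\beta<1/2$ along a subsequence. Since $u_N$ is nonincreasing, the limit of those integrals would be at most $\int_0^\infty\min\{\beta,\frac12\exp(-t)\}\,dt<1/2$. Hence $u_N(0)\to1/2$. With Step 2, this proves part 3. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{ABMW} Alijani, R., S. Banerjee, K. Munagala, and K. Wang (2020). ``The Limits of an Information Intermediary in Auction Design,'' arXiv:2009.11841.

\bibitem{BGLS} Babaioff, M., Y. Grofman, B. Lucier, and R. Saxena (2026). ``On Competing Sellers with Substitutable Goods,'' arXiv:2611.06595.

\bibitem{BBM} Bergemann, D., B. Brooks, and S. Morris (2015). ``The Limits of Price Discrimination,'' \emph{American Economic Review}, 105: 921--957.

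\bibitem{BS} Burguet, R. and J. S\'akovics (1999). ``Imperfect Competition in Auction Designs,'' \emph{International Economic Review}, 40: 231--247.

\bibitem{CP} Calzolari, G. and A. Pavan (2006). ``On the Optimality of Privacy in Sequential Contracting,'' \emph{Journal of Economic Theory}, 130: 168--204.

\bibitem{CE} Chung, K.-S. and J. Ely (2007). ``Foundations of Dominant-Strategy Mechanisms,'' \emph{Review of Economic Studies}, 74: 447--476.

\bibitem{CM} Cr\'emer, J. and R. McLean (1988). ``Full Extraction of the Surplus in Bayesian and Dominant Strategy Auctions,'' \emph{Econometrica}, 56: 1247--1257.

\bibitem{Dworczak} Dworczak, P. (2020). ``Mechanism Design with Aftermarkets: Cutoff Mechanisms,'' \emph{Econometrica}, 88: 2629--2661.

\bibitem{HW} Hendricks, K. and T. Wiseman (2021). ``How To Sell (or Procure) in a Sequential Auction Market,'' arXiv:2110.13121. A later version appeared as ``How to Sell in a Sequential Auction Market,'' \emph{Theoretical Economics}, 17 (2022): 1451--1471.

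\bibitem{HW2} Hendricks, K. and T. Wiseman (2021). ``Competing Mechanisms in Sequential Sales,'' working paper.

\bibitem{KG} Kamenica, E. and M. Gentzkow (2011). ``Bayesian Persuasion,'' \emph{American Economic Review}, 101: 2590--2615.

\bibitem{LS} Lucier, B. and R. Saxena (2025). ``Approximately Optimal Mechanism Design for Competing Sellers,'' arXiv:2505.19453.

\bibitem{McAfee} McAfee, P. (1993). ``Mechanism Design by Competing Sellers,'' \emph{Econometrica}, 61: 1281--1312.

\bibitem{Myerson} Myerson, R. (1981). ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6: 58--73.

\bibitem{PS} Peters, M. and S. Severinov (1997). ``Competition Among Sellers Who Offer Auctions Instead of Prices,'' \emph{Journal of Economic Theory}, 75: 141--179.

\bibitem{Segal} Segal, I. (2003). ``Optimal Pricing Mechanisms with Unknown Demand,'' \emph{American Economic Review}, 93: 509--529.
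\end{thebibliography}
\end{document}
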